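# The Bit Cost of Efficient Discrete Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier with $n$ binary weights occupies $n$ bits, but finding one is NP-hard. A natural remedy is to round a fractional solution to a finer grid. We determine how many bits per weight this remedy, or any other efficient method, must spend. Suppose that a binary-weighted classifier separates the data, and let $R$ be the ratio of the data radius to its margin. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we prove that for all fixed $R$ and $\delta<1/2$, a polynomial-time learner with error $\delta$ asymptotically needs $\log_2(Rz_\delta/\sqrt{2\pi e})$ bits per weight, where $z_\delta$ is the upper $\delta$-quantile of the standard normal law. This holds for every efficiently evaluable representation of hypotheses, linear or not. A rounding method with shared randomness matches the bound up to an additive term that vanishes as $R$ grows. Under the same assumption, we also treat $\{-1,0,1\}$-valued features with unit margin, for halfspaces that must fit an entire sample of polynomial size. Here integer weights of order $\sqrt{n\log n}$ are necessary and sufficient, and no efficiently decodable number format works with $(1/2-\varepsilon)\log_2 n$ bits per weight.

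## 1. Introduction

A linear classifier labels a feature vector $\mathbf x\in\mathbb R^n$ by the sign of a weighted sum of its coordinates. When the weights lie in $\{0,1\}$, the classifier is cheap to store and can be read as a checklist, as in the $M$-of-$N$ rules of medical diagnosis. These benefits are hard to obtain. Linear programming finds real weights that separate a sample, whereas finding binary ones is NP-hard (Pitt and Valiant, 1988).

Chevaleyre, Koriche and Zucker (2013) approached this difficulty by minimizing the hinge loss over $[0,1]^n$ and rounding the result. Their guarantees are governed by the ratio $R=X_2/\gamma$, where $X_2$ bounds the Euclidean norm of the examples and $\gamma$ is the margin parameter. They also showed that an additive hinge loss of order $R$ is unavoidable for efficient algorithms. Related obstacles are known for discrepancy (Charikar et al., 2011) and promise satisfiability (Austrin et al., 2017).

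These negative results require the output to be binary. A user who wants a compact classifier, however, would accept two or three bits per weight, a lookup table, or a short nonlinear program. This leaves a basic question open. *If a perfect one-bit classifier exists, how compact a classifier can be learned efficiently?* Rounding to a grid of step about $1/R$ costs about $\log_2R$ bits per weight and makes no use of the promise that a binary solution exists. We show that this promise is essentially worthless to efficient learners, unless $\mathrm{NP}=\mathrm{RP}$.

Let $\beta^*(R,\delta)$ be the least number of bits per weight with which a polynomial-time learner can reach error $\delta$, for fixed $R$ and $\delta$ and growing $n$. Without a time limit, one bit suffices. If $\mathrm{NP}\ne\mathrm{RP}$, Theorems 3 and 11 give, for $Rz_\delta\ge2$,

$$\log_2\frac{Rz_\delta}{\sqrt{2\pi e}}\;\le\;\beta^*(R,\delta)\;\le\;\log_2\frac{Rz_\delta}{\sqrt{2\pi e}}+O\!\left(\frac1{\sqrt{Rz_\delta}}\right).\tag{1}$$

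The lower bound allows any efficiently evaluable hypothesis. For example, $R=100$ and $\delta=0.01$ require more than $5.8$ bits per weight. The upper bound uses randomness shared by the learner and the evaluator, and it also holds for targets in $[0,1]^n$.

We next consider features in $\{-1,0,1\}$ with margin one, so that $R\le\sqrt n$. Given at most $n^4$ examples separated by binary weights, rounding finds a consistent halfspace with integer weights at most $1.5\sqrt{n\ln n}$, for large $n$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm achieves

$$\max_i|w_i|\le 0.01\sqrt{n\ln n}\tag{2}$$

(Theorem 8). Nor can it describe consistent real weights with $(1/2-\varepsilon)n\log_2n$ bits, in any efficiently decodable format (Theorem 9). These two theorems concern halfspaces with zero training error. We do not prove (1) for arbitrary hypotheses when $R$ grows with $n$.

Sharp information-theoretic limits are known for compressing real vectors (Alon and Klartag, 2017) and for quantizing real weights (Lifar et al., 2026). Such arguments cannot give more than one bit per weight for binary targets. The closest precedent for our first lower bound is Hirahara's (2022) proof that learning by short programs is NP-hard. We borrow its idea of forcing a predictor to memorize random tables. Here the targets are linear, are efficiently learnable, and the optimal hypothesis length is identified.

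For the second group of results, the closest work is on lattices and codes. Hair and Sahai (2026) prove NP-hardness of the shortest vector problem within $n^{1/2-\varepsilon}$, including in the maximum norm, and of minimum distance within $n^{1-\varepsilon}$. Like them, we use tables of local views, in the tradition of Arora et al. (1997), together with nearly injective algebraic maps. We need a statement about approximate real solutions, which we prove separately. The resulting bound (2) is tight up to a constant factor.

Sections 2 and 3 contain the lower bounds and can be read independently. Section 4 gives the matching algorithms.

## 2. Binary-Weighted Linear Classifiers

**Notation.** We write $\Phi$ for the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. Total variation distance is denoted $\mathrm{TV}$. Entropy and relative entropy ($\mathrm{KL}$) are in nats. For a vector $\mathbf u$ and a set $S$ of coordinates, $u(S)=\sum_{a\in S}u_a$. We call $\mathbf u$ *$\tau$-regular* if $\|\mathbf u\|_\infty\le\tau\|\mathbf u\|_2$. Our reductions are randomized, and we use the standard fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$. Their input instances are assumed to be sufficiently large.

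A distribution on $\mathbb R^n\times\{\pm1\}$ is *$R$-admissible* if there are $\mathbf c\in\{0,1\}^n$ and $\gamma>0$ such that, almost surely,

$$y\langle\mathbf c,\mathbf x\rangle\ge\gamma\quad\text{and}\quad\|\mathbf x\|_2\le R\gamma .$$

A *learner of rate $\beta$* consists of two randomized algorithms, each running in time polynomial in $n$ and the bit size of an example. The first draws examples and outputs a string $h$ of at most $\beta n$ bits. The second, the *evaluator*, predicts a label from $h$ and $\mathbf x$. Both may read a common random string $\omega$, which is independent of the data and is not counted in the rate.

The learner *has error $\delta$* if, for all large $n$ and all $R$-admissible distributions, its hypothesis has error at most $\delta$ with probability at least $2/3$. We define $\beta^*(R,\delta)$ as the infimum of the rates of such learners.

### 2.1. Regular Vectors

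Our source of hardness is a variant of a result of Guruswami et al. (2016) and Briët et al. (2017). The proof follows their decoding argument.

**Lemma 1.** *For every $\tau\in(0,1)$ there is a finite set $\Sigma$ for which the following problem is NP-hard. The input is a rational subspace $U\subseteq(\mathbb R^\Sigma)^V$ such that, for each $\mathbf u\in U$, all blocks $\mathbf u_v$ have the same coordinate sum. One must distinguish two cases.*

- *Yes: some $\mathbf p\in U$ has a standard basis vector in every block.*
- *No: every $\mathbf u\in U$ has at least $(1-\tau)|V|$ blocks that are $\tau$-regular.*

*Proof.* We use Khot's (2002) Smooth Label Cover, as stated in (Briët et al., 2017, Theorem 2.1). For all $\zeta,\eta>0$ there are an integer $t$, depending only on $\zeta$, and finite sets $\Sigma,\Sigma'$ with the following property. An instance is a connected regular graph on $V$, with a map $\pi_{ev}:\Sigma\to\Sigma'$ for each edge $e$ and endpoint $v$, such that:

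- every fiber of every map has size at most $t$;
- two distinct labels of $v$ have equal images on at most a fraction $\eta$ of the edges at $v$;
- any fraction $\tau$ of the vertices spans at least a fraction $\tau^2/2$ of the edges.

A labeling satisfies an edge if its two labels have equal images. It is NP-hard to tell whether all edges can be satisfied or every labeling satisfies less than a fraction $\zeta$.

Take $\zeta=\tau^6/64$ and $\eta=(\tau^2/4)(16t^2/\tau^2)^{-2}$. Define $U$ by the equations $u_v(\pi_{ev}^{-1}(k))=u_w(\pi_{ew}^{-1}(k))$, for all edges $e=vw$ and all $k\in\Sigma'$. Connectivity makes the block sums equal, and a satisfying labeling gives $\mathbf p$.

Suppose that more than $\tau|V|$ blocks of some $\mathbf u\in U$ are irregular. For each of them let $m_v=\|\mathbf u_v\|_\infty$. Let $A_v$ and $B_v$ be the sets of coordinates of magnitude at least $m_v/2$ and $m_v/4t$, respectively. Then $|A_v|\le4/\tau^2$ and $|B_v|\le16t^2/\tau^2$. By the choice of $\eta$, at least a fraction $\tau^2/4$ of the edges join irregular vertices $v,w$ and have maps that are injective on $B_v$ and $B_w$.

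Take such an edge, with $m_v\ge m_w$. The fiber of a largest coordinate of $\mathbf u_v$ has a sum of magnitude at least $3m_v/4\ge3m_w/4$. The corresponding fiber at $w$ has the same sum. It contains at most one element of $B_w$, and its other elements contribute at most $m_w/4$. Hence it meets $A_w$. Choosing labels uniformly from the sets $A_v$ therefore satisfies a fraction at least $(\tau^2/4)(\tau^2/4)^2=\zeta$ of the edges in expectation. $\square$

Let $\Pi$ be the following law on $\{0,1\}^\Sigma$: draw $\rho$ uniformly from $[0,1]$, then draw independent bits of mean $\rho$. A single coordinate of $\mathbf a\sim\Pi$ costs one bit to store. The next lemma shows that a regular combination of coordinates costs about as much as a uniform real number.

**Lemma 2.** *Let $\mathbf u\in\mathbb R^\Sigma$ be $\tau$-regular with coordinate sum $1$. For every law $\mu$ on $\{0,1\}^\Sigma$ and every $s>0$,*

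$$\mathrm{KL}(\mu\|\Pi)\ge\ln\frac1{\sqrt{2\pi}\,s+4\tau}-\frac{\operatorname{Var}_{\mathbf a\sim\mu}\langle\mathbf u,\mathbf a\rangle}{2s^2}.$$

*Proof.* Put $\kappa=\|\mathbf u\|_2$. Given $\rho$, the variable $\langle\mathbf u,\mathbf a\rangle$ has mean $\rho$ and variance $\kappa^2\rho(1-\rho)$. By the Berry–Esseen theorem with constant $0.56$ (Shevtsova, 2010), its distribution function is within $0.56\,\tau/\sqrt{\rho(1-\rho)}$ of the corresponding normal one. Integrating over $\rho$, its distribution function under $\Pi$ is within $2\tau$ of the one with density

$$f(t)=\int_0^1\frac{1}{\sqrt{2\pi\kappa^2\rho(1-\rho)}}\exp\left(-\frac{(\rho-t)^2}{2\kappa^2\rho(1-\rho)}\right)d\rho .$$

We claim that $f\le1$. For $0<t<1$, substitute $\rho=(1-\cos\theta)/2$, so that $d\theta=d\rho/\sqrt{\rho(1-\rho)}$. The quantity

$$r=\frac{\rho-t}{\sqrt{\rho(1-\rho)}}=\frac{1-2t-\cos\theta}{\sin\theta}$$

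increases from $-\infty$ to $\infty$ on $(0,\pi)$, with inverse

$$\theta=\arctan r+\arccos\frac{1-2t}{\sqrt{1+r^2}}.$$

The last term has an odd derivative, which integrates to zero against a centered normal density. Thus $f(t)=\mathbb E[1/(1+r^2)]\le1$, where $r\sim\mathcal N(0,\kappa^2)$. Fatou's lemma covers $t\in\{0,1\}$, and $f$ decreases as $t$ moves away from $[0,1]$.

Now let $m=\mathbb E_\mu\langle\mathbf u,\mathbf a\rangle$ and $\psi(t)=\exp(-(t-m)^2/2s^2)$. This function has integral $\sqrt{2\pi}s$ and total variation $2$, so $\mathbb E_\Pi\,\psi(\langle\mathbf u,\mathbf a\rangle)\le\sqrt{2\pi}s+4\tau$. The lemma follows from the variational inequality $\mathrm{KL}(\mu\|\Pi)\ge\mathbb E_\mu\ln\psi-\ln\mathbb E_\Pi\psi$. $\square$

### 2.2. Computational Complexity

We attach a secret vector $\mathbf a\sim\Pi$ to almost every feature. To predict labels, a hypothesis will have to approximate the numbers $\langle\mathbf u_v,\mathbf a\rangle$ for some $\mathbf u\in U$ with block sums $1$. In the Yes case these numbers can be bits. In the No case Lemma 2 applies to them.

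**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, for every fixed $R>0$ and $\delta\in(0,1/2)$,*

$$\beta^*(R,\delta)\ge\log_2\frac{Rz_\delta}{\sqrt{2\pi e}}.$$

*This holds even for learners that need only handle examples in $\{-1,0,1\}^n$.*

*Proof.* Suppose that some learner has a smaller rate $\beta\ge0$. Choose positive constants $R_0<R$, $z_0<z_\delta$ and $\tau$ such that $s=1/(R_0z_0)$ satisfies

$$\beta\ln2<(1-\tau)\ln\frac1{\sqrt{2\pi}\,s+4\tau}-\frac12 .\tag{3}$$

Fix $\delta'$ with $\delta<\delta'<\Phi(-z_0)$, and take an instance of Lemma 1. Put

$$D=|V||\Sigma|,\qquad N=D^{14},\qquad F=N^2D^4,\qquad\gamma_0=\sqrt{N|V|}/R_0 .$$

Asymptotic notation refers to $D\to\infty$. Let $P$ be the orthogonal projection onto $U^\perp$, and let $\mathbf e\in\mathbb R^D$ have all entries $1/|V|$. For $\mathbf u\in U$, the common block sum is $\langle\mathbf u,\mathbf e\rangle$.

*The distribution.* Draw once and for all independent vectors $\mathbf a_{j,v}\sim\Pi$, for $j\in[F]$ and $v\in V$. Write $A_j=(\mathbf a_{j,v})_v\in\{0,1\}^D$ and $A=(A_j)_j$. There is one feature for each pair $(j,v)$, and there are $N$ further features for each of the $D$ coordinates. Thus $n=F|V|+ND=(1+o(1))F|V|$.

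To generate an example, draw independently a uniform label $y$, uniform indices $j_1,\dots,j_N\in[F]$, uniform signs $\xi_{k,v}$, and standard normal vectors $\mathbf g,\mathbf g'\in\mathbb R^D$. Feature $(j_k,v)$ receives the value $\xi_{k,v}$, and the other features $(j,v)$ are zero. Define $\mathbf S,\mathbf b\in\mathbb R^D$ by

$$\mathbf S_v=\sum_{k=1}^N\xi_{k,v}\,\mathbf a_{j_k,v},\qquad \mathbf b=-\mathbf S+\gamma_0\left(y\mathbf e+D^2P\mathbf g+D^{-2}\mathbf g'\right).$$

Round $\mathbf b$ to the nearest integer vector $\hat{\mathbf b}$. Write each coordinate of $\hat{\mathbf b}$ in signed unary on its $N$ features, so that they sum to that coordinate.

Reject and redraw unless the indices are distinct, $\|\mathbf g'\|_1\le D^{3/2}$, and $\|\hat{\mathbf b}\|_1\le N$. For every $A$ we have $\mathbb E\|\hat{\mathbf b}\|_1=O(D^{3.5}\sqrt N)=o(N)$, so rejection has probability $o(1)$. Sampling with polynomially many bits of precision changes the law negligibly.

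The reduction runs the learner on this distribution and estimates the error of its hypothesis on $n$ fresh examples. It accepts if the estimate is at most $(\delta+\delta')/2$.

*The Yes case.* Give feature $(j,v)$ the weight $\langle\mathbf p_v,\mathbf a_{j,v}\rangle$, and give the unary features of each coordinate the corresponding entry of $\mathbf p$. This defines $\mathbf c\in\{0,1\}^n$. Since $P\mathbf p=0$ and $\langle\mathbf p,\mathbf e\rangle=1$,

$$y\langle\mathbf c,\mathbf x\rangle=y\langle\mathbf p,\mathbf S+\hat{\mathbf b}\rangle\ge\gamma_0(1-D^{-1/2})-|V|/2 .$$

Also $\|\mathbf x\|_2^2\le N|V|+N$. The ratio of radius to margin is at most $R_0+o(1)<R$, so the reduction accepts with probability at least $2/3-o(1)$.

*The No case.* Let $I$ be the indicator that the hypothesis has true error at most $\delta'$. It suffices to prove that $\Pr[I=1]=o(1)$. We bound the error on a fresh example, ignoring rejection at a cost of $o(1)$. The argument has three steps.

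*Step 1: removing correlations.* We use the conditioning argument of Raghavendra and Tan (2012). Draw independent uniform indices $i_1,i_2,\ldots\in[F]$ and set

$$M_t=(\omega,h,I,i_1,A_{i_1},\dots,i_t,A_{i_t}),\qquad H_t=H(A_{i_{t+1}}\mid M_t,i_{t+1}).$$

The sequence $H_t$ is nonincreasing and lies in $[0,D]$. Hence some $t\le N^2D^2$ satisfies $H_t-H_{t+N}\le1/(ND^2)$. Fix this $t$ and reveal $M=M_t$ to the evaluator.

Given $M$ and $j_1,\dots,j_N$, compare the joint law of $A_{j_1},\dots,A_{j_N}$ with the product of its marginals. By the chain rule, the expected relative entropy between them is

$$\sum_{k=0}^{N-1}(H_t-H_{t+k})\le1/D .$$

By Pinsker's inequality, we may treat these $N$ vectors as conditionally independent, at an expected cost of $o(1)$ in total variation.

*Step 2: reduction to a linear test.* Condition on $M$, the indices and the signs. After centering, $\mathbf S/\gamma_0$ is now a sum of $N$ independent vectors of norm at most $\sqrt D/\gamma_0=O(N^{-1/2})$. Let $\hat K$ be its covariance matrix, and let $K$ be the average of $\hat K$ over indices and signs. The signs cancel all covariances between different blocks, so

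$$\mathbf u^\top K\mathbf u=\frac{R_0^2}{F|V|}\sum_{j,v}\operatorname{Var}\big(\langle\mathbf u_v,\mathbf a_{j,v}\rangle\mid M\big).\tag{4}$$

Each entry of $\hat K$ is a sum of $N$ independent terms of size $O(1/N)$. Its expected deviation from the same entry of $K$ is therefore $O(N^{-1/2})$.

Convolving a $[0,1]$-valued function with the law of $D^{-2}\mathbf g'$ gives a function whose second and third derivatives along unit vectors are $O(D^4)$ and $O(D^6)$. Replace the $N$ summands one at a time by normal vectors with the same means and covariances. By Taylor's formula, the expectation of the smoothed function changes by $O(D^6N\cdot N^{-3/2})$ in total. Replacing $\hat K$ by $K$ changes it by at most $O(D^4)\sum_{a,a'}|\hat K_{aa'}-K_{aa'}|$. Both bounds are uniform in the function and have expectation $O(1/D)$.

Thus, up to an expected total variation of $o(1)$, the vector $\mathbf b/\gamma_0$ equals a known vector plus a sample of

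$$\mathcal N(y\mathbf e,\Gamma),\qquad\Gamma=K+D^4P+D^{-4}\mathrm{Id}.$$

In this normal model every predictor of $y$ has error at least $\Phi(-\Delta)$, where $\Delta=\Delta(M)$ is given by

$$\Delta^{-2}=\min\{\mathbf u^\top\Gamma\mathbf u:\langle\mathbf u,\mathbf e\rangle=1\}.$$

The example is a function of the indices, the signs and $\mathbf b$, and $I$ is part of $M$. Consequently,

$$\delta'\Pr[I=1]\ge\mathbb E[I\,\Phi(-\Delta)]-o(1).\tag{5}$$

*Step 3: counting information.* Apart from $\omega$ and $i_1,\dots,i_t$, which are independent of $A$, the variable $M$ takes at most $2^{B}$ values, where $B=\beta n+N^2D^3+2$. With probability at least $1-1/D$, the observed value has conditional probability at least $2^{-B}/D$. Bayes' rule then bounds the ratio of the posterior of $A$ to its prior by $D2^B$. Since the prior is a product, the posterior marginals $\mu_{j,v}$ satisfy

$$\frac1{F|V|}\sum_{j,v}\mathrm{KL}(\mu_{j,v}\|\Pi)\le\beta\ln2+o(1).\tag{6}$$

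Suppose that $\Delta>z_0$ for such an $M$. Then some $\mathbf u$ has $\langle\mathbf u,\mathbf e\rangle=1$ and $\mathbf u^\top\Gamma\mathbf u<z_0^{-2}$. In particular $\|P\mathbf u\|_2=O(D^{-2})$. The norms of $\mathbf e$ and $K$ are bounded. So, after projecting onto $U$ and rescaling by $1+o(1)$, we obtain $\mathbf u\in U$ with all block sums $1$ and $\mathbf u^\top K\mathbf u\le z_0^{-2}+o(1)$.

By (4), the average posterior variance of $\langle\mathbf u_v,\mathbf a_{j,v}\rangle$ is at most $s^2+o(1)$. At least $(1-\tau)|V|$ blocks are $\tau$-regular. Applying Lemma 2 to them shows that the left side of (6) is at least the right side of (3), minus $o(1)$. This is a contradiction.

Hence $\Delta\le z_0$ with probability $1-o(1)$. Since $\Phi(-z_0)>\delta'$, inequality (5) gives $\Pr[I=1]=o(1)$. $\square$

A ternary feature $x$ can be replaced by two $\pm1$ features with sum $2x$, which turns the target into an $M$-of-$N$ rule. As $R$ is arbitrary, it follows that, unless $\mathrm{NP}=\mathrm{RP}$, these rules cannot be learned efficiently with $O(n)$-bit hypotheses, to any constant error below $1/2$.

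## 3. Classifiers with Unit Margin

Call a sample in $\{-1,0,1\}^n\times\{\pm1\}$ *realizable* if it has at most $n^4$ examples and some $\mathbf c\in\{0,1\}^n$ satisfies $y\langle\mathbf c,\mathbf x\rangle\ge1$ on all of them. We ask for a consistent halfspace $\operatorname{sgn}(\langle\mathbf w,\mathbf x\rangle-\theta)$, with no restriction on $\theta$. The gap must now grow polynomially with $n$, so we need a replacement for Lemma 1.

### 3.1. Systems with Spread Solutions

We reduce from monotone 1-in-3 SAT. Let the instance have $\ell$ variables and at most $\ell$ clauses, where $\ell$ is a power of two. Fix a large integer constant $s$, let $t\in[\ell,3\ell)$ be a power of three, and put

$$q=t^{s+9},\qquad Y=\mathbb F_q^{\,s},\qquad\Lambda=t^{s^2},\qquad\epsilon=\ell^{-7}.$$

Let $f_i\in\mathbb F_q^\ell$ indicate the clauses containing variable $i$, and let $f^*$ indicate all clauses. In characteristic three, an assignment $b\in\{0,1\}^\ell$ is satisfying exactly when $\sum_ib_if_i=f^*$.

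Identify $\mathbb F_q^\ell$ with the polynomials of degree below $\ell$, and fix an irreducible polynomial $E$ of degree $\ell$. With $d=t^s$, define for $j\in\mathbb F_q$

$$\phi_j(f)=\big((f^{d^i}\bmod E)(j)\big)_{0\le i<s}\in Y .$$

Guruswami et al. (2009, Theorem 3.3) prove that $\sum_j|\phi_j(X)|\ge(q-(\ell-1)(d-1)s)|X|$ whenever $|X|\le d^s$. For uniform $j$, this gives

$$\mathbb E_j|\phi_j(X)|\ge(1-\epsilon)|X|\qquad\text{whenever }|X|\le\Lambda.\tag{7}$$

The maps $\phi_j$ are additive because $d$ is a power of the characteristic, as observed by Cheraghchi (2010). We need two consequences of (7), of a kind familiar from sparse recovery (Berinde et al., 2008).

**Lemma 4.** *Let $f$ have law $\mu$ on $\mathbb F_q^\ell$, and let $j$ be uniform and independent of $f$.*

*(a) If $\mu$ has at most $\Lambda$ atoms, there are maps $g_j:Y\to\operatorname{supp}\mu$ with $\Pr[g_j(\phi_j(f))\ne f]\le\epsilon$.*

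*(b) If $Z_j\subseteq Y$ and $|Z_j|\le\epsilon\Lambda$ for all $j$, then the mass outside the $\Lambda$ heaviest atoms of $\mu$ is at most $\Pr[\phi_j(f)\notin Z_j]+2\epsilon$.*

*Proof.* Order the atoms by decreasing mass. For (a), let $g_j$ return the first preimage. By (7), it errs on an average fraction at most $\epsilon$ of each initial segment. The law $\mu$ is a mixture of uniform laws on such segments.

For (b), cut the list into batches of $\Lambda$ atoms. In a batch $X$, at most $|Z_j|+|X|-|\phi_j(X)|$ atoms map into $Z_j$, which is at most $2\epsilon\Lambda$ on average. Each atom weighs at most $1/\Lambda$ times the preceding batch. Summing over all batches but the first proves the claim. $\square$

Place the variables at the leaves of a complete binary tree. For a node $v$, let $f_v=\sum b_if_i$, summed over the leaves below $v$. Call a vector *attainable at $v$* if it equals $f_v$ for some assignment. Write $v',v''$ for the children of $v$. We introduce the following *tables*, for all $j,k\in\mathbb F_q$.

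| Table | Labels | Intended label |
|---|---|---|
| $O$ | one label | that label |
| $B_i$ | $\{0,1\}$ | $b_i$ |
| $P_{v,j}$ | $Y$ | $\phi_j(f_v)$ |
| $P_{v,j,k}$ | $Y^2$ | $(\phi_j(f_v),\phi_k(f_v))$ |
| $J_{v,j}$ ($v$ internal) | $Y^2$ | $(\phi_j(f_{v'}),\phi_j(f_{v''}))$ |
| $J_{v,j,k}$ ($v$ internal) | $Y^4$ | $(\phi_j(f_{v'}),\phi_k(f_{v'}),\phi_j(f_{v''}),\phi_k(f_{v''}))$ |

The tables are linked by maps between their label sets, called *arrows*:

- every table maps to $O$;
- $B_i$ maps to each $P_{v,j,k}$ at leaf $i$, by $b\mapsto(\phi_j(bf_i),\phi_k(bf_i))$;
- $P_{v,j,k}$ projects to $P_{v,j}$;
- $J_{v,j,k}$ projects to $J_{v,j}$, $J_{v,k}$, $P_{v',j,k}$ and $P_{v'',j,k}$, and maps to $P_{v,j,k}$ by addition;
- $O$ maps to the label $\phi_j(f^*)$ of $P_{\mathrm{root},j}$.

**Lemma 5.** *Suppose that each table carries a probability law, and that each arrow sends the law of its source to within $\epsilon$ of the law of its target in total variation. Suppose also that each $P_{v,j}$ has mass at least $1-\epsilon$ on some set of at most $\epsilon\Lambda$ labels. Then the instance is satisfiable.*

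*Proof.* We identify tables with their laws. We show by induction that each node $v$ of height $r$ has a law $\mu_v$ on at most $\Lambda$ attainable vectors such that

$$\mathbb E_{j,k}\,\mathrm{TV}\big(P_{v,j,k},\,(\phi_j,\phi_k)\mu_v\big)\le44^r\epsilon.\tag{8}$$

At a leaf, use the law given by $B_i$.

Suppose that (8) holds at $v'$ and $v''$ with bound $\eta\ge\epsilon$. Let $g_j'$ and $g_j''$ be their decoders from Lemma 4(a). Draw $j,k$, and then draw $(y_j',y_k',y_j'',y_k'')$ from $J_{v,j,k}$. Except with probability $\eta+3\epsilon\le4\eta$, the vectors $g_j'(y_j')$ and $g_k'(y_k')$ coincide, and their common value has images $y_j'$ and $y_k'$. The same holds for the second child.

Let $\nu_j$ be the law of $g_j'(y')+g_j''(y'')$ under $J_{v,j}$. It is supported on vectors attainable at $v$. Using two arrows for each bound, and the additivity of the maps, we obtain

$$\mathbb E\,\mathrm{TV}(\nu_j,\nu_k)\le10\eta,\qquad\mathbb E\,\mathrm{TV}\big(P_{v,j,k},(\phi_j,\phi_k)\nu_j\big)\le10\eta .$$

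So $\nu=\mathbb E_k\nu_k$ satisfies (8) with bound $20\eta$, and $\mathbb E_j\mathrm{TV}(P_{v,j},\phi_j\nu)\le21\eta$. By Lemma 4(b), the mass of $\nu$ outside its $\Lambda$ heaviest atoms is at most $24\eta$. Conditioning $\nu$ on these atoms gives $\mu_v$, with bound $44\eta$.

At the root, $f\sim\mu_{\mathrm{root}}$ has $\phi_j(f)=\phi_j(f^*)$ with probability at least $1-(\ell^6+2)\epsilon>1/2$. By (7), any fixed $f\ne f^*$ does so with probability at most $2\epsilon$. Hence $f^*$ is attainable at the root. $\square$

Composing this construction with itself makes the forced spread almost as large as the whole system.

**Lemma 6.** *For each $\alpha\in(0,1)$, one can compute in polynomial time an integer $L\ge\ell$ and an integer matrix $H$ with at most $L^{1+\alpha}$ rows and $D\le L^{1+\alpha}$ columns. Each row has $L_1$-norm at most $L^\alpha$. The variables include a distinguished one, numbered $0$, and are partitioned into at most $L^\alpha$ groups. Moreover:*

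*(a) If the instance is satisfiable, then $H\mathbf p=0$ for some $\mathbf p\in\{0,1\}^D$ with $p_0=1$ and exactly one $1$ in each group.*

*(b) Otherwise, let $\mathbf u\in\mathbb R^D$ satisfy $u_0>0$, $\min_au_a\ge-u_0L^{-1-\alpha}$ and $\|H\mathbf u\|_\infty\le u_0L^{-1-\alpha}$. Then at least $L^{1-\alpha}$ coordinates of $\mathbf u$ lie in $[u_0L^{-1-\alpha},\,u_0/L]$.*

*Proof.* Take one variable per label of each table, with $u_0$ for $O$. For each arrow and each label of its target, require that label's variable to equal the sum over its preimages. Call this system $H_0$, and call the variables of the tables $P_{v,j}$ its *outputs*. Let $L_0=\lfloor\epsilon\Lambda/2\rfloor$. If the instance is unsatisfiable, every $\mathbf u\ge0$ satisfies

$$\|H_0\mathbf u\|_1+\sum_{a\text{ output},\ u_a\le u_0/L_0}u_a\;\ge\;\epsilon u_0/4 .\tag{9}$$

Indeed, suppose that (9) fails, and scale so that $u_0=1$. Normalizing each table moves it by at most $\epsilon/4$ in $L_1$-norm, so every arrow holds to within $\epsilon$. In each $P_{v,j}$, at most $2L_0$ entries exceeded $1/L_0$, and they now carry mass at least $1-\epsilon$. This contradicts Lemma 5.

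Start with one copy of $H_0$ at level $1$. For every output of a copy at level $i<s$, attach a copy at level $i+1$ that uses this output as its variable $0$. Let $H$ be the resulting system. Group the variables by the sequence of table names leading to them. For (a), use the intended labels in each copy whose variable $0$ equals $1$, and zeros in the others.

One copy has $t^{O(s)}$ tables, $t^{s^2+O(s)}$ outputs, and $t^{O(s^2)}$ variables and equations. So $H$ has $t^{s^3+O(s^2)}$ rows and columns, while its row norms and number of groups are $t^{O(s^2)}$. Put $L=L_0^s=t^{s^3-O(s)}$ and $\alpha'=\alpha/5$. For large $s$, all the size bounds hold with $\alpha'$ in place of $\alpha$, and $(\epsilon/4)^s\ge L^{-\alpha'}$.

For (b), scale so that $u_0=1$, and let $\mathbf u^+$ be the positive part of $\mathbf u$. Then

$$\|H\mathbf u^+\|_1\le L^{1+\alpha'}(1+L^{\alpha'})L^{-1-\alpha}\le2L^{-3\alpha'}.$$

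Let $m_0=1$, and let $m_i$ be the sum of the level-$i$ outputs of $\mathbf u^+$ that are at most $L_0^{-i}$. Apply (9) to the copies attached to these outputs. This shows that $m_{i+1}$ plus the residual at level $i+1$ is at least $\epsilon m_i/4$. Therefore $m_s+\|H\mathbf u^+\|_1\ge L^{-\alpha'}$.

Coordinates below $L^{-1-\alpha}$ contribute at most $L^{-4\alpha'}$ to $m_s$. So those in $[L^{-1-\alpha},1/L]$ have total value at least $L^{-\alpha'}/2$, and there are at least $L^{1-\alpha}$ of them. $\square$

### 3.2. From Equations to Examples

Fix an integer $T\ge2$. A *bundle* for a subset $S$ of one group consists of $T$ features, each with intended weight $p(S)\in\{0,1\}$. Our samples have a bundle for every singleton $\{a\}$, a *pivot* feature with intended weight $1$, and individual features called *probes*. They may also have further bundles.

A *test* is an integer linear form in the mean weights of the bundles and the weights of the probes. Its coefficients must have magnitude at most $T$ on bundles and at most $1$ on probes. We realize it by $T$ vectors in $\{-1,0,1\}^n$. A bundle with coefficient $\kappa$ receives the value $\operatorname{sgn}\kappa$ on $|\kappa|$ cyclically consecutive features, and these windows are rotated through all $T$ positions. To *impose an equation* means to include both a form and its negative as tests.

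Let $\mathbf e_*$ be the basis vector of the pivot. The positive examples are:

- $\mathbf e_*$;
- $\mathbf x+\mathbf e_*$, for each vector $\mathbf x$ realizing a test;
- $\mathbf e_i+\mathbf e_{i'}-\mathbf e_*$, for cyclically consecutive features $i,i'$ in the bundle of $\{0\}$.

The negative examples are their opposites. If every test is nonnegative at the intended weights, these weights separate the sample with margin one.

**Lemma 7.** *Let $(\mathbf w,\theta)$ be consistent with the sample. Let $\lambda$ be the weight of the pivot and $u_a$ the mean weight of the bundle of $\{a\}$. Then $0<\lambda<2u_0$, and every test has value greater than $-\lambda$ at $\mathbf w$.*

*Proof.* A positive example $\mathbf x$ and its opposite receive different labels, so $\langle\mathbf w,\mathbf x\rangle>0$. The claims follow by averaging these inequalities over rotations. $\square$

Both reductions below choose sets $S_1,\dots,S_G$ of variables. To each $S_i$ they attach probes whose intended weights sum to $p(S_i)$. Let $r_i$ be the total weight of these probes minus $u(S_i)$. For each $\boldsymbol\sigma$ in a specified family of sign vectors, we impose

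$$\sum_{i=1}^G\sigma_i\xi_ir_i=0,\tag{10}$$

where $\boldsymbol\xi\in\{\pm1\}^G$ is drawn once, uniformly. The reduction gives up if some coefficient exceeds $T$. We use explicit four-wise independent families of $O(G^2)$ sign vectors of length $G$ (Alon et al., 1986).

### 3.3. Integer Weights

**Theorem 8.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, for every realizable sample of large dimension $n$ and with probability at least $2/3$, a consistent halfspace with integer weights of magnitude at most $W=0.01\sqrt{n\ln n}$.*

*Proof.* Apply Lemma 6 with $\alpha=0.01$, and let $n=\lceil L^{1/0.55}\rceil$ and $T=\lceil n^{0.4}\rceil$. Then $H$ has at most $n^{0.56}$ rows and columns. Its row norms and number of groups are at most $n^{0.01}$.

*Bundles.* The singleton bundles alone would enforce constraints only to precision about $1/T$. We gain precision through a Hadamard transform. Pad each group with zero coordinates to a common length $Q\in[n^{0.56},2n^{0.56})$ that is a power of two, and let $\Psi$ be a Hadamard matrix of order $Q$.

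For each group and each row $k$ of $\Psi$, add a bundle for the variables with $\Psi_{ka}=1$ and one for those with $\Psi_{ka}=-1$. Let $d_k$ be the first mean weight minus the second, and put $\tilde u_a=Q^{-1}\sum_k\Psi_{ka}d_k$. At the intended weights, $\tilde{\mathbf u}=\mathbf u=\mathbf p$. Include the tests $3Q\tilde u_a$ and impose

$$3QH\tilde{\mathbf u}=0,\qquad T\Big(d_k-\sum_a\Psi_{ka}u_a\Big)=0 .\tag{11}$$

All coefficients are at most $T$, and the bundles use $O(n^{0.97})$ features.

*Probes.* Let $J=\lfloor\log_2n\rfloor$, $G'=\lfloor n/4J\rfloor$ and $G=JG'$. Each $S_i$ contains each variable independently with probability $\rho=n^{-1/3}$, and has three probes. Unused features are zero.

Split $[G]$ into $J$ parts of size $G'$. For (10), take each member of a four-wise independent family of length $G'$, repeat it on all parts, and multiply the parts by signs in all $2^J$ ways. The sample has size $O(n^{3.4})$. Each bundle coefficient in (10) is a sum of independent centered terms of magnitude at most $1$, with total variance at most $n^{2/3}$. By Bernstein's inequality, all coefficients are at most $T$ with probability $1-o(1)$.

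If the instance is satisfiable, then $\Pr[p(S_i)\ge4]\le(\rho n^{0.01})^4=o(1/n)$. So with probability $1-o(1)$ the probes have binary intended weights, and the sample is realizable.

*A property of the random sets.* Write $\operatorname{dist}$ for Euclidean distance. If $\operatorname{dist}(\mathbf v,\mathbb Z^D)\ge n^{0.19}$, then

$$\big|\mathbb E\,e^{2\pi\mathrm i\,v(S_i)}\big|^2=\prod_a\big(1-4\rho(1-\rho)\sin^2\pi v_a\big)\le e^{-16\rho(1-\rho)n^{0.38}}=o(1).$$

By Hoeffding's inequality, the average of $\cos(2\pi v(S_i))$ over $i$ exceeds $1/4$ with probability $e^{-\Omega(n)}$. Take a union bound over such $\mathbf v$ in the grid $(n^{-1}\mathbb Z/\mathbb Z)^D$, which has $e^{o(n)}$ points. Moving any vector to the grid changes each $v(S_i)$ by at most $D/n=o(1)$. Since $1-\cos2\pi x\le2\pi\operatorname{dist}(x,\mathbb Z)$, with probability $1-o(1)$ we have

$$\sum_i\operatorname{dist}(v(S_i),\mathbb Z)\ge\frac G{4\pi}\quad\text{for all }\mathbf v\text{ with }\operatorname{dist}(\mathbf v,\mathbb Z^D)\ge n^{0.2}.\tag{12}$$

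*Soundness.* Suppose that the instance is unsatisfiable, that (12) holds, and that a consistent halfspace has integer weights bounded by $W$. Then $0<u_0\le W$. After multiplying the halfspace by a positive integer, we may assume $W/2<u_0\le W$. Thus $\lambda<2W$.

By Lemma 7, (11) and Parseval's identity, $\mathbf u$ and $\tilde{\mathbf u}$ are within Euclidean distance $\lambda/T$ on each group. Hence $\|\mathbf u-\tilde{\mathbf u}\|_2\le n^{0.12}$, $\tilde u_0\ge\lambda/3$, and $W/3\le\tilde u_0\le2W$. The remaining bundle tests give $\tilde u_a\ge-\tilde u_0/Q$ and $\|H\tilde{\mathbf u}\|_\infty\le\tilde u_0/Q$.

Lemma 6(b) now yields at least $n^{0.54}$ coordinates of $\tilde{\mathbf u}$ in $[n^{-0.06}/3,\,1/2]$. Therefore

$$\operatorname{dist}(\mathbf u,\mathbb Z^D)\ge n^{0.21}/3-n^{0.12}\ge n^{0.2}.$$

The probe weights are integers, so (12) gives $\|\mathbf r\|_1\ge G/4\pi$.

For four-wise independent signs of length $G'$, comparing second and fourth moments gives $\mathbb E|\langle\boldsymbol\sigma,\mathbf v\rangle|\ge\|\mathbf v\|_2/\sqrt3\ge\|\mathbf v\|_1/\sqrt{3G'}$. Sum this over the parts, fix a member of the family that attains at least the mean, and align the signs of the parts. Some form in (10) then has value at least

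$$\frac{G}{4\pi\sqrt{3G'}}=\frac{\sqrt{GJ}}{4\pi\sqrt3}\ge\frac{\sqrt{n\ln n}}{4\pi\sqrt{15}}>2W>\lambda .$$

Its negative is also a test, which contradicts Lemma 7. So running the supposed algorithm and checking its output decides 1-in-3 SAT with bounded error. $\square$

With a smaller constant, Theorem 8 also holds for $\pm1$ features, that is, for $M$-of-$N$ targets. Duplicate each feature and include each example twice, writing its zeros as $(1,-1)$ in one copy and $(-1,1)$ in the other. Adding the two weights of each pair recovers a halfspace consistent with the original sample.

### 3.4. Arbitrary Number Formats

One might hope to avoid Theorem 8 by using floating-point numbers, learned quantization levels or vector quantization. The next result covers all of these.

**Theorem 9.** *Fix $\varepsilon>0$ and a polynomial-time decoder from strings of at most $(1/2-\varepsilon)n\log_2n$ bits to $\mathbb Q^n$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, for every realizable sample of large dimension $n$ and with probability at least $2/3$, a string that decodes to the weights of a consistent halfspace.*

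*Proof.* Choose $\alpha\in(0,1/20)$ with $(1-12\alpha)(1-2\alpha)/(2+20\alpha)>1/2-\varepsilon$. Apply Lemma 6, and set $n=\lceil L^{2+20\alpha}\rceil$ and $T=\lceil\sqrt n\ln n\rceil$. Use only singleton bundles, which take $o(n)$ features. Include the tests $Tu_a$ and impose $\lfloor T/L^\alpha\rfloor H\mathbf u=0$.

Draw $\lceil L^{9\alpha}\rceil$ *buckets*, each containing each variable independently with probability $L^{-6\alpha}$. With probability $1-o(1)$, the following statements hold.

1. If the instance is satisfiable, no bucket contains two ones of $\mathbf p$. The expected number of such buckets is $O(L^{-\alpha})$.
2. Every bucket has size at most $2L^{1-5\alpha}$.
3. Every set $Z$ of at least $L^{1-\alpha}$ variables meets all but a fraction $\alpha$ of the buckets in at least $L^{1-7\alpha}/2$ elements. For a fixed $Z$, Chernoff's bound gives failure probability $\exp(-\Omega(L^{1+2\alpha}))$, and there are at most $2^D$ sets $Z$.

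Fix such buckets. Each of the remaining $G=(1-o(1))n$ features is a probe with its own set $S_i$, and we distribute the probes evenly among the buckets. Independently for each $i$, let $S_i$ be a prefix of uniformly random length in a uniformly random ordering of its bucket. Impose (10) for a four-wise independent family. By Hoeffding's inequality, the coefficients are at most $T$ with probability $1-o(1)$. Satisfiable instances then give realizable samples.

Now let the instance be unsatisfiable. Fix a vector $\mathbf w$ in the range of the decoder before the sets $S_i$ are drawn. We may assume that it satisfies the conclusions of Lemma 7 that do not involve probes. Then $u_a\ge-\lambda L^{-1-10\alpha}$ for all $a$. Moreover, Lemma 6(b) gives a set $Z$ of at least $L^{1-\alpha}$ variables with $u_a\ge\lambda L^{-1-\alpha}/2$. Call a bucket *good* if it meets $Z$ as in statement 3. The density of $Z$ in a good bucket is at least $L^{-2\alpha}/4$.

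Order a good bucket at random. Except with probability $D^2\exp(-L^{2\alpha}/32)$, every window of length $k\ge L^{4\alpha}$ contains at least $kL^{-2\alpha}/8$ elements of $Z$. The sum of $\mathbf u$ over such a window is at least

$$k\lambda\left(L^{-1-3\alpha}/16-L^{-1-10\alpha}\right)>\lambda/L .$$

So at most $\lceil L^{4\alpha}\rceil$ prefix sums fall in any interval of length $\lambda/L$. For a probe with a good bucket, it follows that

$$\Pr\big[|r_i|\le\lambda/2L\big]\le L^{-1+12\alpha},$$

and these events are independent across probes.

If $\mathbf w$ is consistent for some threshold, averaging the squares of the forms (10) gives $\|\mathbf r\|_2<\lambda$. Then all but $4L^2=o(n)$ probes have $|r_i|\le\lambda/2L$, including at least $(1-2\alpha)n$ probes with good buckets. This has probability at most

$$2^nL^{-(1-12\alpha)(1-2\alpha)n}=o\big(n^{-(1/2-\varepsilon)n}\big).$$

By a union bound, with probability $1-o(1)$ no string decodes to consistent weights. Running the supposed algorithm and checking its output again decides the instance. $\square$

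## 4. Rounding Methods

Both algorithms in this section begin by solving the linear program

$$\mathbf w^*\in\operatorname*{argmax}_{\mathbf w\in[0,1]^n}\ \min_i\ y_i\langle\mathbf w,\mathbf x_i\rangle.\tag{13}$$

On admissible data, $\mathbf w^*$ has margin at least $\gamma$. Nothing else is used about the target, which could be any vector in $[0,1]^n$.

### 4.1. Randomized Rounding

The first method is that of Raghavan and Thompson (1987), used by Chevaleyre et al. (2013) with $W=1$. It rounds each $Ww_i^*$ to an adjacent integer, independently and without bias. The analysis is standard.

**Theorem 10.** *With $W=\lceil R\sqrt{\ln(1/\delta)}\rceil$, randomized rounding gives learners with error $\delta$ at every rate above $\log_2(W+1)$, without shared randomness. On a realizable sample of size $m$, with $W=\lceil\sqrt{n\ln(2m)/2}\rceil$, it returns consistent weights in $\{0,\dots,W\}^n$ with probability at least $1/2$.*

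*Proof.* By Hoeffding's inequality, each training example is misclassified with probability at most $\exp(-2W^2/R^2)$. The second claim follows from a union bound with $R=\sqrt n$.

For the first claim, the expected training error is at most $\delta^2<\delta$. By Markov's inequality, the best of a constant number of trials has training error at most $(\delta+\delta^2)/2$ with probability at least $0.9$. There are $2^{O(n)}$ hypotheses, so $O(n)$ examples suffice for uniform convergence. $\square$

This matches Theorem 8 up to a constant factor. It uses $\frac12n\log_2n+O(n\log\log n)$ bits on realizable samples, matching Theorem 9. For $R\ge1$ and $\delta\le1/4$, it is also within an absolute additive constant of Theorem 3, since then $z_\delta=\Theta(\sqrt{\ln(1/\delta)})$.

### 4.2. Gaussian Rounding

To remove this last constant, we round blocks of weights so that the rounding error is exactly normal. The method is an instance of channel simulation by rejection sampling (Harsha et al., 2010; Ling and Li, 2024).

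---

**Algorithm 1** Gaussian Rounding

**Parameters:** a training sample, a noise level $\sigma\le1/2$

1. Solve (13), and cut $\mathbf w^*$ into blocks of length $d=\lceil1/\sigma\rceil$, padding the last one.
2. For each block, use the shared randomness to draw a radius $\varrho\sim\sigma\chi_{d+2}$ and a sequence of independent uniform points of $[-\varrho,1+\varrho]^d$.
3. Replace the block by the first point within distance $\varrho$ of it.
4. Return the indices of the chosen points, in a prefix code.

---

**Theorem 11.** *If $Rz_\delta\ge2$, then*

$$\beta^*(R,\delta)\le\log_2\frac{Rz_\delta}{\sqrt{2\pi e}}+O\!\left(\frac1{\sqrt{Rz_\delta}}\right),$$

*where the implied constant is absolute.*

*Proof.* Take $z>z_\delta$ and $\sigma=1/(Rz)$. Given $\varrho$, the error on a block is uniform in the ball of radius $\varrho$. The first $d$ coordinates of a uniform point on a sphere in $\mathbb R^{d+2}$ are uniform in the corresponding ball. Hence the error has law $\mathcal N(0,\sigma^2\mathrm{Id})$, and each training example is misclassified with probability at most $\Phi(-z)<\delta$.

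Given $\varrho$, the index $J$ of a block is geometric with mean $(1+2\varrho)^d/(v_d\varrho^d)$. Here $v_d=(2\pi e/d)^{d/2}d^{-O(1)}$ is the volume of the unit ball. We have $\mathbb E\varrho\le\sigma\sqrt{d+2}$ and, by Jensen's inequality, $\mathbb E\ln\varrho^2\ge-\ln\mathbb E\varrho^{-2}=\ln(\sigma^2d)$. Therefore

$$\frac{\mathbb E\log_2J}{d}\le\log_2\frac1{\sigma\sqrt{2\pi e}}+O\!\left(\sigma\sqrt d+\frac{\log d}d\right).$$

A prefix code spends $\log_2J+O(\log(2+\log J))$ bits on $J$. With $d=\lceil1/\sigma\rceil$, all the error terms are $O(\sqrt\sigma)$ per weight.

The indices are independent and identically distributed, and they have finite mean because $\mathbb E\varrho^{-d}<\infty$. So with probability $1-o(1)$ the algorithm stops in polynomial time, and the length per weight is within $o(1)$ of its expectation. Polynomial precision suffices for all real numbers involved.

As in Theorem 10, run a constant number of trials, keep the best one that respects the length bound, and record its number. Given $\omega$, there are $2^{O(n)}$ hypotheses, so uniform convergence gives error at most $\delta$. Letting $z$ decrease to $z_\delta$ completes the proof. $\square$
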